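# The Computational Cost of Common Noise in Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for mean field games with common noise usually sample the noise, since the master equation is posed on an infinite-dimensional space. We determine how much the common noise really costs, for monotone games with analytic data on the $d$-dimensional torus and an arbitrary horizon. Let $L=\log(1/\varepsilon)$. We give a deterministic algorithm that solves the master equation to accuracy $\varepsilon$, uniformly over all times, states and population distributions, in $\exp(CL^{d/(d+1)})$ operations. This grows more slowly than every power of $1/\varepsilon$. The bound is optimal up to the constant $C$: with any nonzero common noise, every algorithm, even a randomized one, needs $\exp(cL^{d/(d+1)})$ evaluations of the data to find the initial action of a single agent. Without common noise, $L^{O(1)}$ operations suffice for that task.

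## 1. Introduction

Without common noise, the equilibrium of a mean field game (MFG) is a single curve of probability measures. With common noise, there is one curve for each realization of the shocks, and today's decision depends on all of them. Simulating a population for each realization leads to nested loops.

Min and Hu (2021) proposed to remove the inner loop by regressing the population on the truncated signature of the common noise. Their convergence theorem takes the error of this regression as a hypothesis, and its proof requires a short horizon. It therefore does not say what a given accuracy costs. They set aside the master equation because the space of measures is hard to discretize. The question behind their work thus remains open: how much more expensive does common noise make an MFG?

**Contribution.** We answer this question for Lasry–Lions monotone games on the torus whose data are analytic in the state and in the measure. Throughout, $L=\log(1/\varepsilon)$.

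| Task, to accuracy $\varepsilon$ | Cost | Result |
|---|---|---|
| Initial value or action of one agent, no common noise | at most $L^{C}$ | Theorem 5.1 |
| The same, with common noise | at least $\exp(cL^{d/(d+1)})$ | Theorem 5.2 |
| The whole solution of the master equation, with common noise | at most $\exp(CL^{d/(d+1)})$ | Theorem 4.2 |

These bounds have three consequences.

1. The master equation can be solved at cost $\varepsilon^{-o(1)}$ on any horizon, with neither an inner nor an outer sampling loop.
2. Common noise makes the problem strictly harder, even if it is small and one-dimensional. No complexity-theoretic conjecture is needed.
3. Up to the constant in the exponent, finding one action is as hard as finding the equilibrium for all initial distributions and all realizations of the noise.

The results are asymptotic in $\varepsilon$ for fixed $d$. Our constants are large, and we do not claim a practical advantage at moderate accuracy. The upper bounds allow any Gevrey regularity in time. The lower bound uses a time-dependent drift of Gevrey order $d+4$.

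**Related Literature.** Cardaliaguet et al. (2019) proved well-posedness of the monotone master equation with common noise. Appendix A adapts their continuation method and their estimate for the linearized system, which rest on the duality argument of Lasry and Lions (2007).

On the numerical side, Chassagneux et al. (2019) analyze a scheme for McKean–Vlasov forward-backward equations, and Bertucci and Cecchin (2022) obtain rates for finite-state approximations of master equations. Meynard (2026a, 2026b) proves convergence of iterative methods that allow common noise. Agram et al. (2026) prove a signature approximation theorem for conditional laws, without a rate. Fourier coefficients serve as coordinates on the space of measures in Cecchin and Delarue (2022), and in the Galerkin method of Delarue and Martini (2024) for control problems without common noise. Bilal (2023) uses low-order expansions of the master equation in economics. We know of no earlier subpolynomial cost bound with common noise, and of no matching lower bound.

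Several of our tools come from other fields. Evaluating a function from its Taylor series at a trivial parameter value, after a conformal change of variable, is the method of Barvinok (2016, Section 2.2). The passage from holomorphy to sparse polynomial approximation in infinitely many variables follows the idea of Cohen et al. (2011). Counts like Lemma 3.2 appear in Griebel and Oettershagen (2016). Gaussian priors and functions vanishing at the nodes are standard devices for lower bounds (Traub et al., 1988).

## 2. Mean Field Games with Common Noise

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathcal P$ be the set of probability measures on it. Densities are taken with respect to the uniform probability. For a measure, $\|\cdot\|$ is the total variation norm. Put
$$e_k(x)=e^{ik\cdot x},\qquad z_k(\mu)=\langle e_k,\mu\rangle,\qquad |k|_1=\sum_i|k_i|\qquad(k\in\mathbb Z^d).$$

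Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $n_0$, and fix a matrix $\sigma^0\in\mathbb R^{d\times n_0}$. A game starts at time $t_0<T$ from a law $\nu\in\mathcal P$. We write $(\mathcal F_t)$ for the augmented filtration of $B-B_{t_0}$, and $\mathbb E_t$ for conditioning on $\mathcal F_t$. Given an adapted flow $(\mu_t)$, the representative agent minimizes
$$\mathbb E\Big[\int_{t_0}^T\big(H^*(t,X_t,a_t(X_t))+F(t,X_t,\mu_t)\big)dt+G(X_T,\mu_T)\Big],\tag{2.1}$$
$$dX_t=a_t(X_t)\,dt+\sqrt2\,dW_t+\sigma^0dB_t,\qquad X_{t_0}\sim\nu,\tag{2.2}$$
over bounded $(\mathcal F_t)$-progressive feedback fields $a$. Here $H^*(t,x,a)=\sup_p\{-a\cdot p-H(t,x,p)\}$. The pair $(a,\mu)$ is an equilibrium if $a$ is optimal and $\mu_t=\mathcal L(X_t\mid\mathcal F_t)$.

We identify a measure with the sequence $(z_k)_{k\ne0}$, so that the uniform measure is $z=0$. Let $Z_r$ be the space of complex sequences with norm $\sum_{k\neq 0} e^{-r|k|_1}|z_k|$. Let $\mathcal P_r$ be the open $r$-neighborhood of $\mathcal P$ in $Z_r$, and let $\mathbb T_r^d=\{x:\max_i|\operatorname{Im}x_i|<r\}$.

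**Assumption 2.1.** Fix $r>0$, $K\ge1$ and $\kappa\ge1$.

**A1.** (Regularity) The functions $F(t,\cdot,\cdot)$ and $G$ are holomorphic on $\mathbb T^d_r\times\mathcal P_r$, and $H(t,\cdot,\cdot)$ is holomorphic on $\mathbb T^d_r\times\{|\operatorname{Im}p|<r\}$. They are real when $x,p$ are real and $z_{-k}=\bar z_k$. On these domains, for all $l\ge0$,
$$|G|\le K,\qquad|\partial_t^lF|\le K^{l+1}l!^\kappa,\qquad|\partial_t^lH|\le K^{l+1}l!^\kappa(1+|p|^2).$$

**A2.** (Convexity) For real arguments, $H$ is convex in $p$ and $|\nabla_xH|\le K(1+|p|)$.

**A3.** (Monotonicity) For $\mu,\mu'\in\mathcal P$ we have $\langle G(\cdot,\mu)-G(\cdot,\mu'),\mu-\mu'\rangle\ge0$. The same holds for each $F(t,\cdot,\cdot)$.

Examples of couplings are the moment interactions $\iota(x)\cdot\nabla\Phi(\langle\iota,\mu\rangle)$ with $\Phi$ convex, and the congestion costs $\varrho*f(\varrho*\mu)$ with $\varrho$ even and $f$ increasing, all these functions being analytic. Unless stated otherwise, constants $c,C>0$ and exponents $O(1)$ depend only on $(d,T,\sigma^0,r,K,\kappa)$.

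Define random Markov operators by
$$P_{s,t}\varphi=(e^{(t-s)\Delta}\varphi)\big(\cdot+\sigma^0(B_t-B_s)\big).$$
In mild form, the MFG system reads
$$\begin{aligned}u_t&=\mathbb E_t\Big[P_{t,T}G(\cdot,\mu_T)+\int_t^TP_{t,s}\big(F(s,\cdot,\mu_s)-H(s,\cdot,\nabla u_s)\big)ds\Big],\\ \mu_t&=P^*_{t_0,t}\nu+\int_{t_0}^tP^*_{s,t}\operatorname{div}\big(H_p(s,\cdot,\nabla u_s)\mu_s\big)ds.\end{aligned}\tag{2.3}$$
Let $\mathcal X$ be the complex Banach space of pairs of progressive processes $(u_t)_{t_0\le t\le T}$ in $C^1(\mathbb T^d)$ and $(\mu_t)_{t_0<t\le T}$ in $L^1(\mathbb T^d)$, with the norm $\sup_t\operatorname{ess\,sup}_\omega$. A *real solution* is a solution in $\mathcal X$ with $u$ real and $\mu_t\in\mathcal P$. Appendix A shows that there is exactly one, and that it gives an equilibrium with $a=-H_p(\cdot,\nabla u)$ and value function $u$.

**Definition 2.1 (Master field).** Set $U(t_0,x,\nu)=u_{t_0}(x)$ and $U(T,\cdot,\cdot)=G$.

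This is the function characterized by the master equation. By solving that equation we mean computing $U$ and $\nabla_xU$.

*Cost model.* An arithmetic operation, a comparison or an elementary function of real numbers costs one unit. So does an evaluation of $H$, $F$ or $G$ at a real point and a probability measure. Algorithms may be adaptive and may depend on $(d,T,\sigma^0,r,K,\kappa)$. Ours query only trigonometric polynomial densities and need the answers to only $L^{O(1)}$ digits.

## 3. Analytic Continuation and Moment Polynomials

The algorithm has two ingredients: a deformation of the game to a trivial one, and a small space of polynomials on $\mathbb T^d\times\mathcal P$.

*Deformation.* Let $Q_\theta$ multiply the $k$-th Fourier coefficient by $\theta^{|k|_1}$. Define
$$H^\theta(t,\cdot,p)=\theta Q_\theta H(t,\cdot,p),\quad F^\theta(t,\cdot,\mu)=\theta Q_\theta F(t,\cdot,Q_\theta\mu),\quad G^\theta(\cdot,\mu)=\theta Q_\theta G(\cdot,Q_\theta\mu).\tag{3.1}$$
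For $\theta\in[0,1]$, the operator $Q_\theta$ is convolution with a symmetric probability measure, the Poisson kernel. Hence A2 and A3 hold for the deformed data. The game is trivial at $\theta=0$ and is the original one at $\theta=1$. Let $O_\delta$ be the open $\delta$-neighborhood of $[0,1]$ in $\mathbb C$.

**Theorem 3.1 (Holomorphy).** *Under Assumption 2.1 there are $\delta,C>0$ such that the following holds for all $(t_0,\nu)$. For $\theta\in[0,1]$, system (2.3) with data (3.1) has a unique real solution $(u^\theta,\mu^\theta)$. The map $\theta\mapsto(u^\theta,\mu^\theta)$ extends holomorphically to $O_\delta$, with norm at most $C$ in $\mathcal X$. Moreover,*
$$\|U(t,\cdot,\nu)-U(t,\cdot,\nu')\|_{C^1}\le C\|\nu-\nu'\|,\qquad u^1_t=U(t,\cdot,\mu^1_t)\ \text{a.s.}\tag{3.2}$$

The proof is in Appendix A. The Taylor series at $\theta=0$ need not converge at $\theta=1$, but it can be resummed. Put
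$$\beta=\delta/2,\qquad q=1-e^{-1/\beta},\qquad\phi(\zeta)=-\beta\log(1-q\zeta),\qquad\omega_{j,J}=\sum_{l\le J}[\zeta^l]\,\phi(\zeta)^j,\tag{3.3}$$
where $[\zeta^l]$ extracts a Taylor coefficient. Since $\phi$ has nonnegative coefficients and $\phi(1)=1$, all weights lie in $[0,1]$.

**Lemma 3.1 (Resummation).** *Let $f$ be a Banach-valued holomorphic function on $O_\delta$, bounded by $1$, with Taylor coefficients $f_j$ at $0$. Then*
$$\Big\|f(1)-\sum_{j\le J}\omega_{j,J}f_j\Big\|\le Ce^{-cJ}.$$

*Proof.* Let $\varrho=(1-e^{-1-1/\beta})/q>1$. For $|\zeta|\le\varrho$ we have $|\operatorname{Im}\phi|\le\pi\beta/2$ and $-\beta\le\operatorname{Re}\phi\le1+\beta$, so $\phi(\zeta)\in O_\delta$. The sum in the statement is the degree-$J$ Taylor polynomial of $f\circ\phi$ evaluated at $1$. Cauchy's estimates bound the error by $\varrho^{-J}/(\varrho-1)$. ∎

*Moment polynomials.* Consider monomials
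$$\mathfrak m(x,\mu)=e_{k_0}(x)\,z_{k_1}(\mu)\cdots z_{k_n}(\mu),\qquad k_1,\dots,k_n\ne0.$$
The *weight* of $\mathfrak m$ is $\sum_{i=0}^n|k_i|_1$. Let $\mathcal V_J$ be the span of the monomials of weight at most $J$, and let $D_J$ be its dimension.

**Lemma 3.2.** *For $J\geq1$, we have $J\le D_J\le\exp(CJ^{d/(d+1)})$.*

*Proof.* The first inequality is clear. For $s>0$,
$$D_J\le(2J+1)^de^{sJ}\prod_{k\ne0}(1-e^{-s|k|_1})^{-1}.$$
The logarithm of the product equals $\sum_{l\ge1}l^{-1}\sum_{k\ne0}e^{-sl|k|_1}$, which is at most $Cs^{-d}$. Take $s=J^{-1/(d+1)}$. ∎

## 4. The Algorithm

### 4.1. Propagation of Polynomials by the Master Equation

Both noises act diagonally on monomials. Their joint generator is $-\Lambda$, where
$$\Lambda\mathfrak m=\Big(\sum_{i=0}^n|k_i|^2+\frac12\Big|(\sigma^0)^{\mathsf T}\sum_{i=0}^nk_i\Big|^2\Big)\mathfrak m.\tag{4.1}$$
Transport of the population by a field $a$ acts on a polynomial $V$ by
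$$\mathcal T(V,a)(x,\mu)=\sum_{k\ne0}\partial_{z_k}V(x,\mu)\;ik\cdot\langle e_k\,a(\cdot,\mu),\mu\rangle.$$
If $a$ is a constant vector times $e_{l_0}z_{l_1}\cdots z_{l_n}$, this replaces a factor $z_k$ of $V$ by $z_{k+l_0}z_{l_1}\cdots z_{l_n}$, with $z_0=1$. Hence $\mathcal T$ maps $\mathcal V_i\times\mathcal V_j^d$ into $\mathcal V_{i+j}$.

In this notation, the master equation of the deformed game is
$$-\partial_tV+\Lambda V=\mathcal N^\theta(V):=F^\theta-H^\theta(\nabla_xV)-\mathcal T\big(V,H_p^\theta(\nabla_xV)\big),\qquad V(T)=G^\theta.\tag{4.2}$$
We solve it as a formal series $\sum_{j\ge1}\theta^jU_j$. Because $H^\theta$ carries a factor $\theta$, the resulting system is triangular:
$$-\dot U_j+\Lambda U_j=[\theta^j]\,\mathcal N^\theta\Big(\sum_{i<j}\theta^iU_i\Big),\qquad U_j(T)=[\theta^j]\,G^\theta.\tag{4.3}$$

**Lemma 4.1.** *We have $U_j(t)\in\mathcal V_j$ for all $t$. Moreover, $U_j(t_0,\cdot,\nu)$ is the $j$-th Taylor coefficient of $\theta\mapsto u^\theta_{t_0}$ at $0$.*

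The proof is in Appendix B. This lemma is the reason for using the Poisson kernel in (3.1). Each Taylor coefficient of the infinite-dimensional equation lies *exactly* in a small space, so the space of measures is never discretized.

### 4.2. Convergence and Complexity

**Algorithm 1.** *Input:* $H,F,G$ and an order $J$.

1. Compute the Fourier–Taylor coefficients of $F$ and $G$ of weight at most $J$ at the uniform measure, and those of $H$ at $p=0$.
2. Integrate the ordinary differential equations (4.3) for $j\le J$.
3. Return the real part of $U^{[J]}=\sum_{j\le J}\omega_{j,J}U_j$.

Appendix C describes Steps 1 and 2 in finitely many operations.

**Theorem 4.1 (Convergence).** *Under Assumption 2.1,*
$$\sup_{t\in[0,T],\ \mu\in\mathcal P}\|U(t,\cdot,\mu)-U^{[J]}(t,\cdot,\mu)\|_{C^1}\le Ce^{-cJ}.$$

*Proof.* For $t<T$, apply Lemma 3.1 to $\theta\mapsto u^\theta_t$ for the game started at $(t,\mu)$, using Theorem 3.1 and Lemma 4.1. For $t=T$, apply it to $G^\theta(\cdot,\mu)$. ∎

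**Theorem 4.2 (Complexity).** *Under Assumption 2.1, for all small $\varepsilon$, a deterministic algorithm of cost at most*
$$\exp\big(CL^{d/(d+1)}\big)$$
*returns a function $\hat U$, piecewise polynomial in $t$ with values in $\mathcal V_{\lceil CL\rceil}$, such that*
$$\sup_{t,\mu}\|U(t,\cdot,\mu)-\hat U(t,\cdot,\mu)\|_{C^1}\le\varepsilon.$$
*Evaluating $\hat U$ from the moments of $\mu$ obeys the same cost bound.*

*Suppose a population starts from any $(t_0,\nu)$ and uses the feedback $-H_p(t,x,\nabla_x\hat U(t,x,\hat\mu_t))$, where $\hat\mu_t$ is its own conditional law. Then $\|\hat\mu_t-\mu_t\|\le C\varepsilon$ almost surely for every $t$, where $\mu$ is the equilibrium flow.*

The last bound is almost sure, so one computation serves all future realizations of the common noise, including rare ones.

## 5. The Cost of Common Noise

We now consider the smaller task of computing one agent's value or action at time $0$.

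**Theorem 5.1 (Without common noise).** *Let Assumption 2.1 hold and let $\sigma^0=0$. Given $x$ and access to the moments of $\nu$, a deterministic algorithm computes $U(0,x,\nu)$ and $\nabla_xU(0,x,\nu)$ to accuracy $\varepsilon$ at cost $L^{O(1)}$.*

Let $\nu_*$ have density $1+\cos x_1$, and let $x_*=(\pi/4,0,\dots,0)$.

**Theorem 5.2 (With common noise).** *Let $\sigma^0\ne0$ and $\kappa\ge d+4$. Consider an adaptive randomized algorithm that, for every game satisfying Assumption 2.1, computes $U(0,x_*,\nu_*)$ to accuracy $\varepsilon$ with probability at least $2/3$. For all small $\varepsilon$, its worst-case number of evaluations of $G$ is at least*
$$\exp\big(cL^{d/(d+1)}\big).$$
*The same holds for $\partial_{x_1}U(0,x_*,\nu_*)$. Both statements remain true when $F=0$ and a Hamiltonian of the form $\frac12|p|^2-b(t,x)\cdot p$ is revealed in advance.*

The proofs are in Appendices C and D. The idea of the lower bound is that a weak drift can record $n\asymp R^d$ independent pieces of the common noise in the moments of frequency at most $R$. An analytic terminal cost can depend on these $n$ numbers in $2^n$ independent ways, each of size $e^{-CRn}$. Setting $L\asymp Rn$ gives $n\asymp L^{d/(d+1)}$, the exponent in Lemma 3.2.

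## 6. Conclusion

For analytic monotone games, common noise raises the cost of $L$ digits from a power of $L$ to $\exp(\Theta(L^{d/(d+1)}))$. This is attained by expanding the master equation, without sampling the noise. We have not determined whether the lower bound persists for time-independent data or for pairwise interactions. Unbounded state spaces and controlled volatility, which occur in the examples of Min and Hu, are also not covered.

## A. Proof of Theorem 3.1

The operator $P_{s,t}$ is a contraction on $C^0$ and on $C^1$, and commutes with translations. For every path of $B$,
$$\|P_{s,t}\varphi\|_{C^1}\le C(t-s)^{-1/2}\|\varphi\|_\infty,\qquad\|P_{s,t}^*\operatorname{div}w\|\le C(t-s)^{-1/2}\|w\|.\tag{A.1}$$
Below, Gronwall's lemma includes its version for the kernel $|t-s|^{-1/2}$.

**Duality.** Suppose that
$$v_t=\mathbb E_t\Big[P_{t,T}g+\int_t^TP_{t,s}f_s\,ds\Big],\qquad\rho_t=P^*_{\tau,t}\rho_\tau+\int_\tau^tP^*_{s,t}\operatorname{div}w_s\,ds,$$
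where $g\in C^1$, $f_s\in C^0$, and the measures $\rho_\tau,w_s$ are bounded and adapted. Then
$$\langle v_\tau,\rho_\tau\rangle=\mathbb E_\tau\Big[\langle g,\rho_T\rangle+\int_\tau^T\big(\langle f_s,\rho_s\rangle+\langle\nabla v_s,w_s\rangle\big)ds\Big].\tag{A.2}$$
To see this, substitute the formula for $\rho$ into the first two terms on the right, exchange the integrals, and condition the factor multiplying $w_s$ on $\mathcal F_s$.

For a bounded real feedback $a$, the forward equation with $w=-a\rho$ has a unique solution by (A.1). This solution is the conditional law of (2.2), so it consists of probability measures. Now apply (A.2) to this $\rho$ and to a real solution $u$ of (2.3). Since $-a\cdot p-H\le H^*$, with equality at $a=-H_p$, the feedback $-H_p(\cdot,\nabla u)$ is optimal and $u$ is the value. Thus real solutions give equilibria.

**The deformed data.** For $|\theta|<e^{r/2}$, the operator $Q_\theta$ is bounded and holomorphic in $\theta$, both from bounded holomorphic functions on $\mathbb T_r^d$ to $C^1$, and from measures to $Z_r$. Hence $F^\theta$ and $G^\theta$ are bounded holomorphic $C^1$-valued functions of $(\theta,\mu)$ within a fixed distance of $[0,1]\times\mathcal P$, in total variation. Likewise, $H^\theta$ and its derivatives in $p$ are bounded and holomorphic near bounded sets of real $p$. In Steps 1–3 we fix $\theta\in[0,1]$ and omit it from the notation.

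**Step 1: a priori bound.** Let $(u,\mu)$ be a real solution, and set $v=u(\cdot+y)-u$. Then $v$ solves the backward equation with $|g|\le C|y|$ and source $f+a\cdot\nabla v$, where $a$ is a bounded real field and, by A2,
$$|f_s|\le C|y|(1+\|\nabla u_s\|_\infty).$$
Apply (A.2) with the law of the diffusion with drift $a$ started at $(\tau,x)$. The terms containing $a$ cancel, and we obtain
$$\operatorname{ess\,sup}\|\nabla u_\tau\|_\infty\le C+C\int_\tau^T\operatorname{ess\,sup}\|\nabla u_s\|_\infty\,ds.$$
Gronwall's lemma and (2.3) give $\|u_t\|_{C^1}\le C$.

**Step 2: uniqueness.** Let $(u,\mu)$ and $(u',\mu')$ be real solutions with the same initial law. Put
$$\mathsf B(p',p)=H(p')-H(p)-H_p(p)\cdot(p'-p)\ge0.$$
Applying (A.2) to the differences and using A3 gives
$$\mathbb E\int_{t_0}^T\big(\langle\mathsf B(\nabla u',\nabla u),\mu\rangle+\langle\mathsf B(\nabla u,\nabla u'),\mu'\rangle\big)ds\le0.$$
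If $\mathsf B(p',p)=0$, then $p'$ minimizes $\mathsf B(\cdot,p)$, so $H_p(p')=H_p(p)$. Thus $\mu$ solves the same linear equation as $\mu'$, and $\mu=\mu'$. Gronwall's lemma then gives $u=u'$.

**Step 3: the linearized system.** Write (2.3) as $\xi=\Psi(\theta,\nu,\xi)$. Let $\mathcal A=D_\xi\Psi$ at a real solution. We claim that
$$\|\xi'\|_{\mathcal X}\le C\|(I-\mathcal A)\xi'\|_{\mathcal X}\qquad(\xi'\in\mathcal X).\tag{A.3}$$
It suffices to consider real $\xi'$. Put $\mathsf a=\|(I-\mathcal A)\xi'\|_{\mathcal X}$ and $(v,\rho)=\mathcal A\xi'$. Then $(v,\rho)=\mathcal A(v,\rho)+\mathcal A(I-\mathcal A)\xi'$. So this pair solves the linear equations above, with $\rho_{t_0}=0$ and
$$g=DG\,\rho_T+g',\qquad f=DF\,\rho-H_p\cdot\nabla v+f',\qquad w=H_p\,\rho+\mu H_{pp}\nabla v+w'.$$
Here $D$ is the derivative in the measure, and $\|g'\|_{C^1},\|f'\|_\infty,\|w'\|\le C\mathsf a$.

Each $\rho_t$ has mass zero, so A3 gives $\langle DF\,\rho_t,\rho_t\rangle\ge0$, and likewise for $G$. This is immediate when $\mu_t$ is bounded below and $\rho_t$ is bounded, and it follows in general by continuity in $L^1$.

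Fix $\tau$ and an event $\Gamma\in\mathcal F_\tau$ of positive probability. With $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\Gamma]$, define
$$\mathsf n_\tau=\operatorname{ess\,sup}\|\rho_\tau\|,\qquad\mathsf V=\sup_{t\ge\tau}\bar{\mathbb E}\|v_t\|_{C^1},\qquad\mathsf R=\sup_{t\ge\tau}\bar{\mathbb E}\|\rho_t\|,$$
$$\mathsf E=\bar{\mathbb E}\int_\tau^T\langle H_{pp}\nabla v\cdot\nabla v,\mu\rangle\,ds.$$
The backward equation and (A.2) give, respectively,
$$\mathsf V\le C(\mathsf R+\mathsf a),\qquad\mathsf E\le C(\mathsf n_\tau+\mathsf a)(\mathsf V+\mathsf R).$$
Since $0\le H_{pp}\le C$, we have
$$\|\mu H_{pp}\nabla v\|\le C\min\big\{\|v\|_{C^1},\ \langle H_{pp}\nabla v\cdot\nabla v,\mu\rangle^{1/2}\big\}.$$
In the forward equation started at $\tau$, use the first bound for $t-s<h$ and the second for $t-s\ge h$. Gronwall's lemma gives
$$\mathsf R\le C\big(\mathsf n_\tau+\mathsf a+\sqrt h\,\mathsf V+\sqrt{\mathsf E/h}\big).$$
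For a small constant $h$, the three inequalities imply $\mathsf V\le C(\mathsf n_\tau+\mathsf a)$.

As $\Gamma$ is arbitrary, $\|v_\tau\|_{C^1}\le C(\mathsf n_\tau+\mathsf a)$ almost surely. The forward equation now yields
$$\mathsf n_t\le C\int_{t_0}^t(t-s)^{-1/2}(\mathsf n_s+\mathsf a)\,ds.$$
Hence $\|(v,\rho)\|_{\mathcal X}\le C\mathsf a$, which proves (A.3).

**Step 4: continuation.** Call $\theta_*\in[0,1]$ *good* if it has a real solution $\xi_*$ at which $I-\mathcal A$ is invertible. The value $0$ is good, since $\Psi(0,\nu,\cdot)$ is constant.

At a good value, $\|(I-\mathcal A)^{-1}\|\le C$ by (A.3). By Step 1 and (A.1), $\Psi$ is holomorphic and bounded by $C$ on a ball of fixed radius about $(\theta_*,\nu,\xi_*)$. Cauchy's estimates therefore give a uniform $\delta>0$ such that, whenever $|\theta-\theta_*|+\|\nu'-\nu\|<\delta$, the map
$$\xi\mapsto\xi-(I-\mathcal A)^{-1}\big(\xi-\Psi(\theta,\nu',\xi)\big)$$
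is a $\frac12$-contraction of a ball of fixed radius about $\xi_*$. Its fixed point is holomorphic in $(\theta,\nu')$, and $I-D_\xi\Psi$ is invertible there. For real $\theta$ and $\nu'\in\mathcal P$, the fixed point is real. Its second component then solves a forward equation with bounded real drift, so it is a real solution.

It follows that every $\theta\in[0,1]$ is good. By Step 2 and the identity theorem, the local extensions in $\theta$ agree on overlaps. This gives the extension to $O_\delta$. The dependence on $\nu'$ is locally Lipschitz with a uniform constant, and hence Lipschitz on the convex set $\mathcal P$.

Finally, the solution started at $(t,\nu')$ is independent of $\mathcal F_t$ and Lipschitz in $\nu'$ on the separable set $\mathcal P\cap L^1$. We may thus substitute $\nu'=\mu^1_t$. This gives a solution on $[t,T]$ with that random initial law. Step 2 applies unchanged to such solutions, so $u_t^1=U(t,\cdot,\mu^1_t)$. ∎

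## B. Proof of Lemma 4.1

Uniformly in $\mu\in\mathcal P$, the modes of $Q_\theta\mu$ with $|k|_1>J$ have norm $O(\theta^{J+1})$ in $Z_r$. We can therefore use Taylor's formula in finitely many variables. It shows that $[\theta^j]F^\theta$ is the sum of the terms of weight $j-1$ in the Fourier–Taylor series of $F$ at $z=0$. The same holds for $G$. Near $p=0$,
$$H^\theta(t,x,p)=\sum_{k\in\mathbb Z^d,\ \alpha\in\mathbb N^d}\theta^{1+|k|_1}h_{k,\alpha}(t)\,e_k(x)\,p^\alpha.\tag{B.1}$$
Weights are subadditive under products and under $\mathcal T$, and are preserved by $\nabla_x$ and $\Lambda$. Induction in (4.3) gives $U_j(t)\in\mathcal V_j$.

The moments of a conditional law with drift $a$ satisfy
$$z_k(\mu_t)=\mathcal E_k(t_0,t)z_k(\nu)+\int_{t_0}^t\mathcal E_k(s,t)\,ik\cdot\langle e_ka_s,\mu_s\rangle\,ds,\tag{B.2}$$
where $\mathcal E_k(s,t)=\exp\big(-|k|^2(t-s)+ik\cdot\sigma^0(B_t-B_s)\big)$. Also $P_{s,t}e_k=\mathcal E_k(s,t)e_k$. By Itô's product rule, the process $s\mapsto P_{t,s}\mathfrak m(\cdot,\mu_s)$ has drift $P_{t,s}(-\Lambda\mathfrak m+\mathcal T(\mathfrak m,a_s))$ and a bounded diffusion coefficient.

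Fix $J$ and let $\theta>0$ be small. In the rest of this proof, constants may depend on $J$. The polynomial $V=\sum_{j\le J}\theta^jU_j$ satisfies (4.2) up to a uniform error $O(\theta^{J+1})$. Its terminal error has the same order in $C^1$.

Put $\bar u_t=V(t,\cdot,\mu^\theta_t)$ and take $a=-H_p^\theta(\nabla u^\theta)$ above. Then $\bar u$ solves the backward mild equation with terminal value $G^\theta(\cdot,\mu_T^\theta)+O(\theta^{J+1})$ and source
$$F^\theta-H^\theta(\nabla\bar u)+\mathcal T\big(V,H_p^\theta(\nabla u^\theta)-H_p^\theta(\nabla\bar u)\big)+O(\theta^{J+1}).$$
Subtract the equation for $u^\theta$. Using (A.1) and the factor $\theta$ in $H^\theta$, we get, in the norm of $\mathcal X$,
$$\|\bar u-u^\theta\|\le C\theta\|\bar u-u^\theta\|+C\theta^{J+1}.$$
Thus $u^\theta_{t_0}=\sum_{j\le J}\theta^jU_j(t_0,\cdot,\nu)+O(\theta^{J+1})$. ∎

## C. Implementation and Proofs of Theorems 4.2 and 5.1

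Throughout this appendix, $J$ is large.

**Time integration.** Give $\mathbb C^N$ a weighted $\ell^1$ norm. Consider a system on $[0,T]$ in which each coordinate satisfies either
$$\dot y_i+\lambda_iy_i=\mathcal N_i(t,y),\quad y_i(0)=g_i,\qquad\text{or}\qquad-\dot y_i+\lambda_iy_i=\mathcal N_i(t,y),\quad y_i(T)=g_i.$$
Here $g=g(y(T))$ and $0\le\lambda_i\le CJ^2$. Assume that $g$ and $\mathcal N(t,\cdot)$ are polynomials, and that for $\|y\|\le J^{-2}$ and all $l\geq0$,
$$\|g(y)\|\le CJ^{-5},\qquad\|\partial_t^l\mathcal N(t,y)\|\le CJ^{-5}K^ll!^\kappa.\tag{C.1}$$

**Lemma C.1.** *The system has a solution for which a piecewise polynomial approximation with uniform error $C2^{-J^2}$ can be computed. This takes $J^{O(1)}$ evaluations of $\mathcal N$ and $g$, each to accuracy $\exp(-J^{O(1)})$, and $NJ^{O(1)}$ further operations.*

*Proof.* Write the system as $y=\mathcal D(\mathcal N(\cdot,y),g(y(T)))$, where $\mathcal D$ is the linear Duhamel operator. Put $m=J^2$. Divide $[0,T]$ into $J^{O(1)}$ equal intervals of half-length
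$$h\le\min\{J^{-2},(4K(m+1)^\kappa)^{-1}\}.$$
On each interval, let $\tilde{\mathcal N}$ be the degree-$m$ Taylor polynomial of $\mathcal N$ in $t$ at the midpoint. By (C.1), it is within $2^{-m}$ of $\mathcal N$ on the interval, and it is bounded by $CJ^{-5}$ on the complex disc of radius $2h$. By Cauchy's estimates, $\mathcal N$, $\tilde{\mathcal N}$ and $g$ are $CJ^{-3}$-Lipschitz on the ball $\|y\|\le J^{-2}/2$.

Let $\mathcal Y_s$ be the space of families of bounded holomorphic functions, one on each disc of radius $s$ about a midpoint, with the supremum norm. Since $h\lambda_i\le C$, the operator $\mathcal D$ has norm at most $C$ on $\mathcal Y_h$ and on $\mathcal Y_{2h}$. The contraction principle gives a solution $y$ of the original system and a solution $\tilde y\in\mathcal Y_{2h}$ of the system with $\tilde{\mathcal N}$. They differ by $O(2^{-m})$ on $[0,T]$.

Let $\Pi$ truncate Taylor series at degree $m$. Its norm on $\mathcal Y_h$ is at most $m+1$, and $\|f-\Pi f\|_{\mathcal Y_h}\le2^{-m}\|f\|_{\mathcal Y_{2h}}$. Therefore the map
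$$y\mapsto\mathcal D\big(\Pi\tilde{\mathcal N}(\cdot,y),g(y(T))\big)$$
sends the ball of radius $J^{-2}/2$ in $\mathcal Y_h$ into the ball of radius $CJ^{-3}$. It has Lipschitz constant $C/J$ and moves $\tilde y$ by $O(2^{-m})$. Starting from $0$, $m$ iterations give $\tilde y$ within $O(2^{-m})$, even if each has an error $2^{-m}$.

The function $\Pi\tilde{\mathcal N}(\cdot,y)$ is the Taylor polynomial of $t\mapsto\mathcal N(t,y(t))$. Near a midpoint, the first $m+1$ derivatives of the latter are at most $\exp(J^{O(1)})$. Difference quotients with step $\exp(-J^{O(1)})$ therefore give this polynomial from $m+1$ evaluations. The operator $\mathcal D$ is explicit on piecewise polynomials. Applying $\Pi$ to the last iterate gives the output: the additional error is $O(2^{-m})$ up to the factor $\|\Pi\|\le m+1$, which is absorbed by running the argument with $m=2J^2$. ∎

**Bounds on the coefficients.** For $n\le J$, the coefficient of $e_{k_0}z_{k_1}\cdots z_{k_n}$ in $F$ or $G$ is at most $K(2J/r)^n$. This is Cauchy's estimate on the polydisc of radius $r/(2J)$ in the variables that occur. Similarly, $|h_{k,\alpha}|\le C^{1+|\alpha|}$. Taking $l$ time derivatives multiplies these bounds by $K^ll!^\kappa$. Set $\theta_0=J^{-d-5}$.

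**Proof of Theorem 4.2.** Work modulo $\theta^{J+1}$ with series $V=\sum_j\theta^jV_j$, where $V_j\in\mathcal V_j$. Use the norm $\sum_j\theta_0^j|V_j|$, where $|V_j|$ is the sum of the moduli of the coefficients of $V_j$. This norm is submultiplicative, and
$$\|\nabla_xV\|\le J\|V\|,\qquad\|\mathcal T(V,a)\|\le J\|V\|\,\|a\|,\qquad\sum_{k\ne0}\|\theta^{|k|_1}z_k\|\le C\theta_0.$$
Suppose $V_0=0$ and $\|V\|\le J^{-2}$. Summing geometric series with the coefficient bounds shows that $F^\theta$, $G^\theta$, $H^\theta(\nabla V)$ and $H_p^\theta(\nabla V)$ have norm at most $C\theta_0$. The corresponding bounds hold for their time derivatives.

Thus (4.3) satisfies (C.1), with $N\le JD_J$. Being triangular, it has only one solution. Lemma C.1 gives every $U_j$ with error $C\theta_0^{-J}2^{-J^2}$, and hence gives $U^{[J]}$ with $C^1$ error at most $e^{-J}$.

It remains to evaluate $\mathcal N$ and $g$. Products and $\mathcal T$ cost $D_J^{O(1)}$ operations. To find the coefficients of $F(t)$ and $G$, use the real coordinates $\operatorname{Re}z_k,\operatorname{Im}z_k$, one pair for each $\pm k$. This change of variables preserves weights.

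The Taylor coefficient with multi-index $\alpha$ is approximated by a forward difference quotient with step $s$. Its error is at most $s\exp(J^{O(1)})$. It uses only the points $s\alpha'$ with $\alpha'\le\alpha$, and there are at most $D_J$ of these. For $s=\exp(-J^{O(1)})$ small enough, all of them are positive trigonometric densities.

Fourier coefficients in $x$ are then computed by the trapezoidal rule. By analyticity in $x$, $J^{O(1)}$ nodes give the required accuracy. The same procedure gives the coefficients $h_{k,\alpha}$. The weights (3.3) cost $J^{O(1)}$ operations.

The total cost is therefore $D_J^{O(1)}$. Taking $J=\lceil CL\rceil$ in Theorem 4.1 and Lemma 3.2 proves the claims about $\hat U$.

The approximate feedback is bounded and Lipschitz in the measure, so $\hat\mu$ exists and is unique for each path of $B$. By (3.2) and (A.1),
$$\|\hat\mu_t-\mu_t\|\le C\int_{t_0}^t(t-s)^{-1/2}\big(\varepsilon+\|\hat\mu_s-\mu_s\|\big)ds.$$
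Gronwall's lemma completes the proof. ∎

**Proof of Theorem 5.1.** Expand the solution started at $(0,\nu)$ as
$$u^\theta_t=\sum_{j\ge1}\theta^ju_j(t),\qquad z_k(\mu^\theta_t)=\sum_{j\ge0}\theta^jz_{k,j}(t).$$
Compare powers of $\theta$ in (2.3). By induction, these coefficients are deterministic, and $u_j$ has only frequencies $|k|_1\le j$. The same frequency bound holds for the $j$-th coefficient of the drift $a=-H_p^\theta(\nabla u^\theta)=\sum_la_le_l$. By (B.2),
$$\dot z_k+|k|^2z_k=ik\cdot\sum_la_lz_{k+l}.$$

It follows that the Fourier coefficients of $u_1,\dots,u_J$, together with the $z_{k,j}$ for $k\neq0$ and $|k|_1+j\le J$, satisfy a closed triangular system. It has $O(J^{d+1})$ unknowns.

Give the coefficients of $u_j$ the weight $\theta_0^j$, and give $z_{k,j}$ the weight $\theta_0^{j+1}$. The initial values then have norm at most $CJ^d\theta_0=CJ^{-5}$. The series $\zeta_k=\theta^{|k|_1}z_k$ have total norm at most that of the unknown vector. The geometric sums used in the preceding proof therefore give (C.1) again.

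This time we do not need all the Taylor coefficients of $F$ and $G$. We need only the first $J$ coefficients of the one-variable function $\theta\mapsto F(t,x,\zeta(\theta))$, and likewise for $G$. The iteration in Lemma C.1 preserves $z_{-k,j}=\bar z_{k,j}$, so $\zeta(\theta)$ represents a probability density for small real $\theta$. Difference quotients in $\theta$ and the trapezoidal rule in $x$ thus evaluate $\mathcal N$ and $g$ at cost $J^{O(1)}$.

Lemma C.1 now gives $u_j(0)=U_j(0,\cdot,\nu)$ at cost $J^{O(1)}$. Apply Theorem 4.1 with $J=\lceil CL\rceil$. ∎

## D. Proof of Theorem 5.2

Let $R$ be a large integer. Since $\sigma^0\ne0$, only $O(R^{d-1})$ lattice points with $|k|_1\le R$ satisfy $|(\sigma^0)^{\mathsf T}k|<1$. For a small constant $c_0$, we can therefore choose $n=\lfloor c_0R^d\rfloor$ vectors $k_j\in(3\mathbb Z)^d$ such that
$$|k_j|_1\le R,\qquad|(\sigma^0)^{\mathsf T}k_j|\ge1,$$
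and the $2n$ vectors $\pm k_j$ are distinct.

**Step 1: a drift that records the noise.** Put $h=R^{-d-2}$ and $t_j=T-jh$. Fix $\chi\ge0$, supported in $(0,1)$, with integral $1$ and $\|\chi^{(l)}\|_\infty\le C^{l+1}l!^2$. For $\eta=e^{-AR}$, define
$$b(t,x)=\eta\sum_{j=1}^n\frac1h\chi\Big(\frac{t-t_j}h\Big)e^{|k_j|^2(T-t)}\frac{2k_j}{|k_j|^2}\sin(k_j\cdot x).$$
The exponentials are bounded on the supports, because $nh\le c_0R^{-2}$. On $\mathbb T^d_r$,
$$|\partial_t^lb|\le\eta e^{CR}(CR)^{(d+2)l}l!^2\le\eta e^{C'R}l!^{d+4},$$
where we used $(CR)^l\le e^{CR}l!$. Fix $A$ large. Then $H=\frac12p\cdot p-b\cdot p$ satisfies A1 and A2. We take $F=0$.

Let $\bar\mu$ be the conditional law with drift $b$ started from $(0,\nu_*)$. Since $\|b\|_\infty\le\eta R^C$ on the real torus, (A.1) gives
$$\|\bar\mu_t-P_{0,t}^*\nu_*\|\le\eta R^C.\tag{D.1}$$
The moments of $P_{0,t}^*\nu_*$ vanish on $(3\mathbb Z)^d\setminus\{0\}$. Substituting (D.1) into (B.2), we find that for every path of $B$,
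$$|z_{k_j}(\bar\mu_T)|=\eta|\xi_j|+O(\eta^2R^C),\qquad\xi_j=\int_0^1\chi(s)e^{-ik_j\cdot\sigma^0(B_{t_j+hs}-B_{t_j})}ds.\tag{D.2}$$
The variables $\xi_j$ are independent.

Let $s_j=\sqrt h\,|(\sigma^0)^{\mathsf T}k_j|$, so that $\sqrt h\le s_j\le CR^{-d/2}$. If $\beta$ is a scalar Brownian motion, then $V_j=(1-|\xi_j|^2)/s_j^2$ has the law of
$$\iint\chi(s)\chi(s')\,\frac{1-\cos(s_j(\beta_s-\beta_{s'}))}{s_j^2}\,ds\,ds'.$$
As $s_j\to0$, this converges to the nonconstant variable $\frac12\iint\chi(s)\chi(s')(\beta_s-\beta_{s'})^2ds\,ds'$. Hence there are two fixed disjoint compact intervals, each of which contains $V_j$ with probability at least $c$, for all $j$ and all large $R$. Each has a subinterval of length at most $n^{-2}$ that contains $V_j$ with probability at least $cn^{-2}$.

Let $\mathsf A_j$ be the affine map sending the midpoints of these two subintervals to $\pm1$. Its coefficients are bounded. Define
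$$Y_j(\mu)=\mathsf A_j\Big(\frac{1-\eta^{-2}z_{k_j}(\mu)z_{-k_j}(\mu)}{s_j^2}\Big),\qquad Y=(Y_1,\dots,Y_n),\qquad\bar Y=Y(\bar\mu_T).$$
Then $|Y_j|\le e^{CR}$ on $\mathcal P_r$. By (D.2) and independence,
$$\mathbb P\big(|\bar Y-v|_\infty\le Cn^{-2}\big)\ge(cn^{-2})^n\qquad\text{for every }v\in\{\pm1\}^n.\tag{D.3}$$

**Step 2: polynomials in $\bar Y$ cannot be too small.** In this appendix, $|\psi|$ is the Euclidean norm of the coefficients of a polynomial $\psi$. Let $q$ be a real multi-affine polynomial in $n$ variables with $|q|=1$. Choose a vertex $v$ at which $|q(v)|$ is largest. By Parseval's identity on the cube, $|q(v)|\ge1$.

Every mixed derivative of $q$ at $v$ is a signed average of values at vertices, so its modulus is at most $|q(v)|$. Thus, for $|y-v|_\infty\le Cn^{-2}$,
$$|q(y)-q(v)|\le\big((1+Cn^{-2})^n-1\big)|q(v)|\le|q(v)|/2.$$
Together with (D.3), this gives
$$\mathbb E\,q(\bar Y)^2\ge\tfrac14(cn^{-2})^n\ge e^{-CRn}.\tag{D.4}$$

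**Step 3: a family of monotone games.** Let $\mathcal W$ be the $3^n$-dimensional space of real polynomials of degree at most two in each of $n$ variables. For $\psi\in\mathcal W$, put
$$\Phi_\psi(x,\mu)=\psi(Y(\mu))\int\cos(x_1-y_1)\,\mu(dy),\qquad\Phi^+(x,\mu)=\sum_{0<|k|_1\le R}e_{-k}(x)z_k(\mu).$$
Suppose $|\psi|\le3^n$. Then $\Phi_\psi$ and its first derivatives in the moments are at most $e^{CRn}$. So, for some $C_1$ and all $\mu,\mu'\in\mathcal P$,
$$|\langle\Phi_\psi(\cdot,\mu)-\Phi_\psi(\cdot,\mu'),\mu-\mu'\rangle|\le e^{C_1Rn}\sum_{0<|k|_1\le R}|z_k(\mu)-z_k(\mu')|^2.$$
The last sum equals $\langle\Phi^+(\cdot,\mu)-\Phi^+(\cdot,\mu'),\mu-\mu'\rangle$. Hence
$$G_\psi=\gamma\big(\Phi_\psi+e^{C_1Rn}\Phi^+\big),\qquad\gamma=e^{-A'Rn},$$
is monotone. Its supremum on $\mathbb T_r^d\times\mathcal P_r$, its $C^1$ norm, and its Lipschitz constant from $\mathcal P$ to $C^1$ are at most $\gamma'=\gamma e^{C_2Rn}$. Here $C_2$ does not depend on $A'$. For $A'>C_2$, the game $(H,0,G_\psi)$ satisfies Assumption 2.1.

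**Step 4: the value of these games.** By Theorem 3.1, $|H(\nabla u)|\le C|\nabla u|$. Gronwall's lemma in (2.3) then gives $\|u_t\|_{C^1}\le C\gamma'$ and $\|\mu_t-\bar\mu_t\|\le C\gamma'$. Replacing $\mu_T$ by $\bar\mu_T$ and dropping $\frac12|\nabla u|^2$ therefore changes $u$ by $O(\gamma'^2)$. We obtain
$$u_0=\mathbb E\big[S_0G_\psi(\cdot,\bar\mu_T)\big]+O(\gamma'^2)\quad\text{in }C^1,$$
where $S$ is defined path by path by
$$S_t\varphi=P_{t,T}\varphi+\int_t^TP_{t,s}(b\cdot\nabla S_s\varphi)\,ds.$$
By (A.1), $S_0-P_{0,T}$ has norm at most $\eta R^C$ on $C^1$. By (D.1),
$$\int\cos(x_1-y_1)\,\bar\mu_T(dy)=\tfrac12e^{-T}\cos\big(x_1-(\sigma^0B_T)_1\big)+O(\eta R^C).$$
Thus $S_0$ maps this function to $\frac12e^{-2T}\cos x_1+O(\eta R^C)$, in $C^1$ and for every path.

Let $I(\psi)$ denote either $U(0,x_*,\nu_*)$ or $-\partial_{x_1}U(0,x_*,\nu_*)$. Since $b(0,\cdot)=0$, the latter is the first component of the agent's initial action. In both cases,
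$$I(\psi)=I_0+\gamma\,\ell(\psi)+O(\gamma'^2),\qquad\ell(\psi)=\mathbb E[\psi(\bar Y)\,\Xi],\qquad c\le\Xi\le C,\tag{D.5}$$
where the number $I_0$ and the random variable $\Xi$ do not depend on $\psi$.

**Step 5: counting evaluations.** Suppose the algorithm always makes fewer than $2^n$ evaluations of $G$. Draw $\psi$ from the standard Gaussian law on $\mathcal W$. By Markov's inequality, $\mathbb P(|\psi|>3^n)\le3^{-n}$. On this exceptional event, we stop the algorithm if it exceeds its budget.

An evaluation of $G_\psi$ at $(x,\mu)$ reveals at most the number $\psi(Y(\mu))$, and we may reveal that number itself. Condition on the internal randomness of the algorithm and on all the answers. Each query is determined by the preceding answers. So, by induction, $\psi$ is conditionally Gaussian, with identity covariance on the subspace $\mathcal W_0$ of polynomials vanishing at all queried points $Y(\mu)$.

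The multi-affine polynomials form a space of dimension $2^n$. Hence one of them, $q$ with $|q|=1$, vanishes at all these points. Then $q^2\in\mathcal W_0$ and $|q^2|\le2^n$. By (D.4) and (D.5), the conditional standard deviation of $\ell(\psi)$ is at least
$$\ell(q^2)/|q^2|\ge e^{-C_3Rn},$$
where $C_3$ does not depend on $A'$.

Fix $A'>2C_2+C_3$ and put $\varepsilon_R=\gamma e^{-C_3Rn}/10$. For large $R$, the remainder in (D.5) is at most $\varepsilon_R$. If $|\psi|\le3^n$ and the output is within $\varepsilon_R$ of $I(\psi)$, then $\gamma\ell(\psi)$ is within $2\varepsilon_R$ of a number fixed by the conditioning. This has probability at most $\mathbb P(|\mathcal Z|\le1/5)<1/5$, where $\mathcal Z$ is standard normal. An algorithm of accuracy $\varepsilon_R$ would make this probability at least $\frac23(1-3^{-n})$, a contradiction.

Accuracy $\varepsilon_R$ therefore requires $2^n$ evaluations. We have $\log(1/\varepsilon_R)\asymp R^{d+1}$ and $n\asymp R^d$. Taking the largest $R$ with $\varepsilon_R\ge\varepsilon$ proves the theorem. ∎
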